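# A Short Proof of the Chen–Shen Theorem on Sample Average Approximation of Dynamic Stochastic Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Shen proved that the sample average approximation (SAA) of a dynamic stochastic variational inequality (DSVI) with a compact first-stage set converges with probability one, uniformly on finite time intervals. Under exponential moment conditions they obtained an exponential rate. Their data are Lipschitz continuous with suitably integrable moduli, and their second stage is either uniformly strongly monotone or a box-constrained linear problem with a uniform P-property. We give a short proof of this theorem that uses no uniform law of large numbers, no covering argument and no invariance of the first-stage set. One pathwise inequality bounds the error by a time average of ordinary sample means, and both conclusions follow from scalar estimates. The same proof allows any closed convex first-stage set and gives explicit constants.

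**Key words.** Dynamic stochastic variational inequalities, sample average approximation, exponential convergence rate, P-matrix.

**AMS subject classifications.** 90C15, 90C33, 60F10

## 1. Introduction

The subject of this paper is the dynamic stochastic variational inequality (DSVI) of Chen and Shen [5],

$$\dot x(t)=\gamma\Big\{\Pi_X\Big(x(t)-\mathbb E[\Phi(t,\xi,x(t),y(t,\xi))]\Big)-x(t)\Big\},\qquad x(0)=x_0, \tag{1.1}$$

$$0\in\Psi(t,\xi,x(t),y(t,\xi))+\mathcal N_{C_\xi}(y(t,\xi)),\qquad\text{a.e. }\xi\in\Xi. \tag{1.2}$$

The random vector $\xi$ takes values in $\Xi\subseteq\mathbb R^d$, and $\gamma\neq0$ is a constant. The sets $X\subseteq\mathbb R^n$ and $C_\xi\subseteq\mathbb R^m$ are nonempty, closed and convex. The maps $\Phi$ and $\Psi$ are defined on $\mathbb R_+\times\Xi\times\mathbb R^n\times\mathbb R^m$, with values in $\mathbb R^n$ and $\mathbb R^m$. We write $\|\cdot\|$ for the Euclidean norm, $\Pi_X$ for the projection onto $X$, and $\mathcal N_{C_\xi}$ for the normal cone. The following hypothesis is always in force.

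**A.0** For each $\xi$, the maps $\Phi$ and $\Psi$ are Lipschitz continuous in $(t,x,y)$, with measurable moduli $\kappa_\Phi(\xi)$ and $\kappa_\Psi(\xi)$.

Without randomness, (1.1)–(1.2) is a differential variational inequality [11]. For time-invariant data, its equilibria solve a two-stage stochastic variational inequality [4, 12].

Suppose that the variational inequality (VI) in (1.2) has a unique solution $\widehat y(t,x,\xi)$ at each state $x$. For independent copies $\xi^1,\xi^2,\dots$ of $\xi$, put

$$\widehat\Phi(t,x,\xi):=\Phi(t,\xi,x,\widehat y(t,x,\xi)),\quad G(t,x):=\mathbb E[\widehat\Phi(t,x,\xi)],\quad G^N(t,x):=\frac1N\sum_{i=1}^N\widehat\Phi(t,x,\xi^i).$$

With $Q(x,g):=\Pi_X(x-g)-x$, the DSVI and its sample average approximation (SAA) become

$$\dot x^*(t)=\gamma\,Q\big(x^*(t),G(t,x^*(t))\big),\qquad x^*(0)=x_0, \tag{1.3}$$

$$\dot x^N(t)=\gamma\,Q\big(x^N(t),G^N(t,x^N(t))\big),\qquad x^N(0)=x_0. \tag{1.4}$$

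The main theorem of Chen and Shen [5, Theorem 3.1] concerns compact $X$, $x_0\in X$ and $\gamma>0$. Under the hypotheses recalled in Corollary 3.1 below, it states that $x^N\to x^*$ uniformly on $[0,T]$ with probability one (w.p. 1). With exponential moments, it also states that the probability of an error of any fixed size decays exponentially in $N$.

The proof in [5] first obtains Lipschitz continuity of $\widehat y$ from an error bound for VIs and from perturbation bounds for P-matrices. It then shows that all trajectories stay in $X$, and bounds the error by $\sup_{[0,T]\times X}\|G^N-G\|$. This supremum is handled by a uniform law of large numbers and a uniform exponential bound [13, Theorems 7.48 and 7.65], both of which rest on finite coverings. For unbounded $X$, a further argument gives convergence, without a rate, under essential boundedness assumptions [5, Theorem 3.2].

Luo, Wang and Zhao [10] had earlier studied the SAA of differential linear stochastic complementarity systems. Discretizations of related models with time-dependent distributions appear in [2, 3]. The closest later proof known to us is that of Chen, Guo, Guo and Wang [1, Section 3], for almost sure convergence in a history-dependent model. They replace the supremum over time by an integral, but keep the supremum over a compact $X$, which they treat by bracketing and a Glivenko–Cantelli theorem.

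Our contribution has two parts.

(i) We prove the theorem of [5] without estimating the sampling error uniformly in either variable. The error is evaluated only along the deterministic curve $x^*$, and the Lipschitz modulus is carried as one extra coordinate. The resulting inequality (Lemma 3.1) involves only an average over time. Almost sure convergence passes through this average by Fubini's theorem, and exponential moment bounds pass through it by Jensen's inequality. One direct computation handles both kinds of second stage.

(ii) The same proof shows that compactness of $X$, the conditions $x_0\in X$ and $\gamma>0$, and one moment assumption of [5] can be dropped. The prefactor in the exponential bound is $2(n+1)$ for every error size.

The individual devices are not new. Evaluating the error on the limit trajectory is the classical consistency and stability argument for ODEs, and it underlies the coupling proof of propagation of chaos [14]. Li and Giessing [9] use a related reduction for empirical gradient flows. Adding two VIs is a standard step, used for instance in [1, Lemma 1], and its coordinatewise form is familiar for P-matrix complementarity problems [7]. The tail estimate follows Chernoff's method [6].

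No result of [5] is used. Apart from basic integration theory, the proof needs only Brouwer's fixed point theorem, the Picard–Lindelöf theorem and the scalar strong law of large numbers. We do not revisit the non-Zeno and time-stepping results of [5].

Section 2 shows that (1.2)–(1.4) are well posed. Section 3 proves the convergence theorem and recovers the statements of [5].

## 2. Basic Solution Properties

We work with the two classes of second-stage problems in [5, Assumption 3.1].

**Assumption 2.1.** *One of the following holds for a.e. $\xi\in\Xi$, with a constant $\eta>0$ or $\widetilde\eta>0$ independent of $(t,x,\xi)$.*

**Case (i)** *For all $(t,x)$ and all $z,z'\in C_\xi$,*
$$(z-z')^\top\big(\Psi(t,\xi,x,z)-\Psi(t,\xi,x,z')\big)\ge\eta\|z-z'\|^2 .$$

**Case (ii)** *The set $C_\xi$ is a box, that is, a product of closed and possibly unbounded intervals. Moreover, $\Psi(t,\xi,x,y)=M(\xi)y+\psi(t,\xi,x)$, where*
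$$\max_{1\le j\le m}z_j(M(\xi)z)_j\ge\widetilde\eta\,\|z\|_\infty^2\qquad\forall\,z\in\mathbb R^m.$$

By continuity of $\Psi$, the exceptional null set can be chosen independently of $(t,x)$. We remove it from $\Xi$.

In Case (i), let $[z,w]:=z^\top w$. In Case (ii), let $[z,w]:=\max_j z_jw_j$ and $\eta:=\widetilde\eta/m$. Then, in both cases,

$$[z,w]\le[z,w']+\|z\|\,\|w-w'\|\qquad\forall\,z,w,w'\in\mathbb R^m, \tag{2.1}$$

and every map $A=\Psi(t,\xi,x,\cdot)$ satisfies

$$\eta\|z-z'\|^2\le[z-z',A(z)-A(z')]\qquad\forall\,z,z'\in C_\xi. \tag{2.2}$$

**Lemma 2.1.** *Under Assumption 2.1, the VI $0\in\Psi(t,\xi,x,y)+\mathcal N_{C_\xi}(y)$ has exactly one solution $\widehat y(t,x,\xi)$. This solution is Lipschitz continuous in $(t,x)$ with modulus $\kappa_\Psi(\xi)/\eta$.*

*Proof.* Fix $\xi$. Let $v$ and $v'$ solve the VIs for $A:=\Psi(t,\xi,x,\cdot)$ and $A':=\Psi(t',\xi,x',\cdot)$. Then
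$$(v-v')^\top A(v)\le0\le(v-v')^\top A'(v').$$
On a box these inequalities hold in each coordinate separately, since the test point may be changed in one coordinate only. In both cases, therefore, $[v-v',A(v)-A'(v')]\le0$. By (2.2) and (2.1),
$$\eta\|v-v'\|^2\le\|v-v'\|\,\|A'(v')-A(v')\|\le\kappa_\Psi(\xi)\,\|v-v'\|\,\|(t,x)-(t',x')\|.$$
This proves uniqueness and the Lipschitz bound.

Existence follows by the usual truncation argument (cf. [8]). Take $c\in C_\xi$ and $\nu>\|A(c)\|/\eta$. The set $D:=\{z\in C_\xi:\|z-c\|_\infty\le\nu\}$ is compact and convex, and is a box in Case (ii). By Brouwer's theorem, the continuous self-map $z\mapsto\Pi_D(z-A(z))$ of $D$ has a fixed point $v$, which solves the VI on $D$. Testing with $c$ as above gives $[v-c,A(v)]\le0$. Hence $\|v-c\|\le\|A(c)\|/\eta<\nu$ by (2.2) and (2.1). Thus $D$ and $C_\xi$ coincide near $v$, and $v$ solves the VI on $C_\xi$. ∎

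Lemma 2.1 and **A.0** give

$$\|\widehat\Phi(t,x,\xi)-\widehat\Phi(t',x',\xi)\|\le\kappa(\xi)\,\|(t,x)-(t',x')\|,\qquad \kappa:=\kappa_\Phi\Big(1+\frac{\kappa_\Psi}{\eta}\Big). \tag{2.3}$$

**Assumption 2.2.** *The function $\widehat\Phi(t,x,\cdot)$ is measurable and integrable for each $(t,x)$, and $K:=\mathbb E[\kappa(\xi)]<\infty$.*

The first requirement says that the expectation in (1.1) is well defined, which is a standing hypothesis of [5].

**Lemma 2.2.** *For all $x,x',g,g'\in\mathbb R^n$,*

$$\|Q(x,g)-Q(x',g')\|\le\|x-x'\|+\|g-g'\|. \tag{2.4}$$

*Under Assumptions 2.1 and 2.2, each of (1.3) and (1.4) has a unique $C^1$ solution on $[0,\infty)$.*

*Proof.* For $z,z'\in\mathbb R^n$, let $p:=\Pi_X(z)-\Pi_X(z')$ and $q:=z-z'-p$. The variational characterization of the projection gives $p^\top q\ge0$, so $\|p\|^2+\|q\|^2\le\|z-z'\|^2$. Thus both $\Pi_X$ and $I-\Pi_X$ are nonexpansive. The two expressions
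$$Q(x,g)=\Pi_X(x-g)-x=-(I-\Pi_X)(x-g)-g$$
show that $Q$ is nonexpansive in $g$ and in $x$, respectively. This proves (2.4).

By (2.3), $G$ and $G^N$ are Lipschitz continuous with moduli $K$ and $K_N:=\frac1N\sum_{i=1}^N\kappa(\xi^i)$. The right-hand sides of (1.3) and (1.4) are therefore globally Lipschitz. By the Picard–Lindelöf theorem, such an initial value problem has a unique global $C^1$ solution. ∎

Since $\widehat\Phi$ is continuous in $(t,x)$ and measurable in $\xi$, it is jointly measurable. Hence the Picard iterates for (1.4), and their limit $x^N$, depend measurably on the sample.

## 3. Convergence of the Sample Average Approximation

Let Assumptions 2.1 and 2.2 hold, and fix $T>0$. The error to be estimated is
$$\Delta_N:=\max_{t\in[0,T]}\|x^N(t)-x^*(t)\|.$$
Define the $(n+1)$-dimensional vectors
$$Z(t,\xi):=\begin{pmatrix}\widehat\Phi(t,x^*(t),\xi)-G(t,x^*(t))\\ \kappa(\xi)-K\end{pmatrix},\qquad Z^N(t):=\frac1N\sum_{i=1}^N Z(t,\xi^i).$$
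Because $x^*$ is deterministic, each $Z^N(t)$ is an average of independent, identically distributed vectors with mean zero. Next, let
$$L:=|\gamma|(1+K),\qquad\theta:=\frac{1+K}{e^{LT}-1},\qquad\mu(dt):=\theta|\gamma|\,e^{L(T-t)}\,dt.$$
The choice of $\theta$ makes $\mu$ a probability measure on $[0,T]$. The error is controlled by the single random variable
$$R_N:=\int_0^T\|Z^N(t)\|_\infty\,\mu(dt).$$

**Lemma 3.1.** *For every $N$ and every sample,*

$$\theta\,\Delta_N\le(\sqrt n+\Delta_N)\,R_N. \tag{3.1}$$

*Proof.* Let $w(t):=\|x^N(t)-x^*(t)\|$. Insert $G^N(t,x^*(t))$ and use $K_N\le K+\|Z^N(t)\|_\infty$. For $t\in[0,T]$, this gives
$$\begin{aligned}\|G^N(t,x^N(t))-G(t,x^*(t))\|&\le K_Nw(t)+\sqrt n\,\|Z^N(t)\|_\infty\\&\le Kw(t)+(\sqrt n+\Delta_N)\|Z^N(t)\|_\infty .\end{aligned}$$
Let $u(t):=\int_0^t\|\dot x^N(s)-\dot x^*(s)\|\,ds$, so that $w\le u$ and $\Delta_N\le u(T)$. By (2.4),
$$\dot u(t)\le Lu(t)+|\gamma|(\sqrt n+\Delta_N)\|Z^N(t)\|_\infty .$$
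Multiplying by $\theta e^{L(T-t)}$ and integrating over $[0,T]$ yields $\theta u(T)\le(\sqrt n+\Delta_N)R_N$. ∎

We also need a bound on $Z$. Put $r:=\max_{t\in[0,T]}\|(t,x^*(t)-x_0)\|$. By (2.3), the integrable function
$$h(\xi):=\|\widehat\Phi(0,x_0,\xi)\|+(1+r)\kappa(\xi)$$
dominates both $\|\widehat\Phi(t,x^*(t),\xi)\|$ and $\kappa(\xi)$. Therefore

$$\|Z(t,\xi)\|_\infty\le H(\xi):=h(\xi)+\mathbb E[h(\xi)]\qquad\forall\,t\in[0,T]. \tag{3.2}$$

The exponential rate requires one more condition:

$$(\mathrm M_0):\qquad\mathbb E\Big[\exp\Big(\tau\big(\kappa(\xi)+\|\widehat\Phi(0,x_0,\xi)\|\big)\Big)\Big]<\infty\quad\text{for some }\tau>0.$$

Under $(\mathrm M_0)$, the expectation $\mathbb E[e^{aH(\xi)}]$ is finite for $a=\tau/(1+r)$.

**Theorem 3.1.** *Let **A.0** and Assumptions 2.1 and 2.2 hold. Let $X$ be any nonempty closed convex set, and let $x_0\in\mathbb R^n$, $\gamma\ne0$ and $T>0$.*

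(i) *With probability one, $x^N\to x^*$ uniformly on $[0,T]$.*

(ii) *Assume also $(\mathrm M_0)$, and choose $a,b>0$ with $\mathbb E[e^{aH(\xi)}]\le b$. Then, for all $\epsilon>0$ and $N\ge1$,*

$$\mathbb P\{\Delta_N\ge\epsilon\}\le2(n+1)\exp\Big(-N\min\Big\{\frac{a\delta}{2},\frac{a^2\delta^2}{4b}\Big\}\Big),\qquad\delta:=\frac{\theta\epsilon}{\sqrt n+\epsilon}. \tag{3.3}$$

*Proof.* (i) For each fixed $t$, the strong law of large numbers gives $Z^N(t)\to0$ w.p. 1. Since $Z^N$ is jointly measurable in $t$ and the sample, Fubini's theorem shows that, w.p. 1, $Z^N(t)\to0$ for $\mu$-a.e. $t$.

By (3.2), $\|Z^N(t)\|_\infty\le\frac1N\sum_{i=1}^NH(\xi^i)$. The right-hand side does not depend on $t$, and w.p. 1 it converges and so is bounded in $N$. Bounded convergence gives $R_N\to0$ w.p. 1. As soon as $R_N<\theta$, (3.1) gives $\Delta_N\le\sqrt n\,R_N/(\theta-R_N)$. Hence $\Delta_N\to0$ w.p. 1.

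(ii) Let $s\in(0,1]$ and $t\in[0,T]$, and let $V$ be any of the $2(n+1)$ random variables $\pm aZ_j(t,\xi)$. The exponential series gives $e^{sV}\le1+sV+s^2e^{|V|}$. Since $\mathbb E[V]=0$ and $|V|\le aH(\xi)$,
$$\mathbb E[e^{sV}]\le1+bs^2\le e^{bs^2}.$$
Bounding a maximum by a sum and using independence, we obtain
$$\mathbb E\big[e^{saN\|Z^N(t)\|_\infty}\big]\le\sum_V\big(\mathbb E[e^{sV}]\big)^N\le2(n+1)e^{Nbs^2}.$$
Jensen's inequality for $\mu$ and Fubini's theorem give the same bound for $R_N$:
$$\mathbb E\big[e^{saNR_N}\big]\le\int_0^T\mathbb E\big[e^{saN\|Z^N(t)\|_\infty}\big]\,\mu(dt)\le2(n+1)e^{Nbs^2}.$$
By (3.1), $\Delta_N\ge\epsilon$ implies $R_N\ge\delta$. Markov's inequality therefore yields
$$\mathbb P\{\Delta_N\ge\epsilon\}\le\mathbb P\{R_N\ge\delta\}\le2(n+1)e^{-N(sa\delta-bs^2)}.$$
Take $s=\min\{1,a\delta/(2b)\}$. Then $bs^2\le sa\delta/2$, and (3.3) follows. ∎

We now check that this contains the theorem of Chen and Shen in full. In place of $\kappa$, they use
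$$\kappa_c:=\kappa_\Phi\Big(1+\frac{(1+\kappa_\Psi)\kappa_\Psi}{\eta}\Big)\ \text{ in Case (i)},\qquad\kappa_c:=\kappa_\Phi\Big(1+\frac{\kappa_\Psi}{\widetilde\eta}\Big)\ \text{ in Case (ii)},$$
where the moduli in Case (ii) refer to $\|\cdot\|_\infty$. Their condition (M) requires that $\kappa_c(\xi)$ and each $\widehat\Phi_j(t,x,\xi)$, for $(t,x)\in[0,T]\times X$, have moment generating functions that are finite near zero. Let $\theta_c$ be defined as $\theta$ is, with $\mathbb E[\kappa_c]$ in place of $K$.

**Corollary 3.1** (Chen and Shen [5, Theorem 3.1]). *Let **A.0** and Assumption 2.1 hold, let $G$ be well defined and finite, and let $\kappa_\Phi$, $\kappa_\Phi\kappa_\Psi$ and $\kappa_\Phi\kappa_\Psi^2$ be integrable. Let $X$ be compact and convex, $x_0\in X$, $\gamma>0$ and $T>0$. Then $\Delta_N\to0$ w.p. 1. If (M) also holds, then for every $\epsilon>0$,*
$$\mathbb P\{\Delta_N\ge\epsilon\}\le\rho(\theta_c\epsilon)\,e^{-N\sigma(\theta_c\epsilon)}$$
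*with positive constants $\rho(\theta_c\epsilon)$ and $\sigma(\theta_c\epsilon)$ that do not depend on $N$. The same conclusions hold when the error is measured in $\|\cdot\|_\infty$.*

*Proof.* A change of norm multiplies Lipschitz moduli by constants. Hence Assumption 2.2 holds, and $\kappa\le c\,\kappa_c$ for some constant $c$. In particular,
$$\kappa(\xi)+\|\widehat\Phi(0,x_0,\xi)\|\le c\,\kappa_c(\xi)+\sum_{j=1}^n|\widehat\Phi_j(0,x_0,\xi)|.$$
By Hölder's inequality and $e^{|v|}\le e^v+e^{-v}$, condition (M) implies $(\mathrm M_0)$. Now apply Theorem 3.1, with $\rho\equiv2(n+1)$. Since $\theta_c$ is a fixed positive number, the minimum in (3.3) is a positive function $\sigma$ of $\theta_c\epsilon$. The last assertion follows from $\|\cdot\|_\infty\le\|\cdot\|$. ∎

Theorem 3.1 also contains [5, Corollary 3.2], which allows $\gamma<0$ for bounded affine $X$. It contains [5, Theorem 3.2] as well, without the essential boundedness assumptions made there.

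**Remark 3.1.** In Corollary 3.1, one function $\sigma$ can be chosen for all $x_0\in X$ and all $\gamma>0$. This refinement is the only place where we use invariance of $X$.

Along (1.3) or (1.4) we have $\dot x=\gamma(p-x)$ with $p(t)\in X$, so
$$\tfrac{d}{dt}\,\tfrac12\operatorname{dist}(x,X)^2=\gamma\,(x-\Pi_X(x))^\top(p-x)\le0 .$$
Both trajectories thus stay in $X$. With $d_X:=\operatorname{diam}X$, we get $\Delta_N\le d_X$ and $r\le T+d_X$. For a fixed $\bar x\in X$, we also have $\|\widehat\Phi(0,x_0,\xi)\|\le\|\widehat\Phi(0,\bar x,\xi)\|+d_X\kappa(\xi)$. Hence $a$ and $b$ can be chosen independently of $(x_0,\gamma)$.

Only $\epsilon\le d_X$ needs to be considered. If $\theta_c\epsilon=\lambda$, then $\theta_c\ge\lambda/d_X$, which bounds $\gamma$ above in terms of $\lambda$. The ratio $\theta/\theta_c$ is positive and continuous in $\gamma>0$, and tends to $1$ as $\gamma\downarrow0$. Consequently $\delta\ge(\theta/\theta_c)\lambda/(\sqrt n+d_X)$ has a positive lower bound that depends on $(x_0,\gamma,\epsilon)$ only through $\lambda$.

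**Remark 3.2.** Taking $\epsilon=\lambda/\sqrt N$ in (3.3) gives
$$\limsup_{N\to\infty}\mathbb P\big\{\sqrt N\,\Delta_N\ge\lambda\big\}\le2(n+1)\exp\Big(-\frac{a^2\theta^2\lambda^2}{4bn}\Big)\qquad\forall\,\lambda>0.$$
Under $(\mathrm M_0)$, the error is therefore of order $N^{-1/2}$ in probability, with no logarithmic factor. By Lemma 2.1, the second-stage solutions along $x^N$ and $x^*$ differ by at most $\kappa_\Psi(\xi)\Delta_N/\eta$ on $[0,T]$.

The following example shows that this order cannot be improved in general, and that $(\mathrm M_0)$ cannot be omitted from Theorem 3.1(ii).

**Example 3.1.** Let $n=m=d=1$, $X=C_\xi=\mathbb R$, $\gamma=T=1$, $\Phi=-\xi$ and $\Psi=y$, where $\mathbb E[\xi]=0$. Then $\Delta_N=\big|\frac1N\sum_{i=1}^N\xi^i\big|$. If $\xi$ is standard normal, $\sqrt N\,\Delta_N$ has the law of $|\xi|$ for every $N$. For any integrable $\xi$ with mean zero,
$$\mathbb P\{\Delta_N\ge\epsilon\}\ge\mathbb P\{|\xi^1|\ge2\epsilon N\}\cdot\mathbb P\Big\{\Big|\sum_{i=2}^N\xi^i\Big|\le\epsilon N\Big\},$$
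and the last factor tends to one. An exponential rate thus forces $\xi$ to have exponential tails. Since we may take $\kappa=0$ here, this is exactly $(\mathrm M_0)$.

## 4. Conclusion

For Lipschitz DSVIs satisfying Assumptions 2.1 and 2.2, inequality (3.1) reduces the SAA error on a finite interval to a time average of sample means along the exact trajectory. The scalar strong law then gives uniform convergence w.p. 1, and under $(\mathrm M_0)$ a scalar moment estimate gives the exponential rate. Neither step needs compactness of $X$. As in [5], the constant $\theta$ decays exponentially in $T$, so the bounds are not uniform over infinite horizons.

## References

[1] X. Chen, J. Guo, X. Guo and G. Wang, Stability of differential stochastic variational inequalities with history-dependent responses and transfer learning, arXiv:2608.06923, 2026.

[2] X. Chen, J. Guo and S. Lee, Discrete approximation of differential two-stage stochastic linear complementarity problems, arXiv:2611.16501, 2026.

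[3] X. Chen, J. Guo and G. Wang, Differential stochastic variational inequalities with parametric optimization, arXiv:2508.15241, 2025.

[4] X. Chen, A. Shapiro and H. Sun, Convergence analysis of sample average approximation of two-stage stochastic generalized equations, *SIAM J. Optim.*, 29(2019), pp. 135–161.

[5] X. Chen and J. Shen, Dynamic stochastic variational inequalities and convergence of discrete approximation, *SIAM J. Optim.*, 32(2022), pp. 2909–2937.

[6] H. Chernoff, A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations, *Ann. Math. Statist.*, 23(1952), pp. 493–507.

[7] R.W. Cottle, J.-S. Pang and R.E. Stone, *The Linear Complementarity Problem*, Academic Press, 1992.

[8] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer-Verlag, New York, 2003.

[9] T. Li and A. Giessing, Statistical inference on gradient flows, arXiv:2606.01257, 2026.

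[10] J. Luo, X. Wang and Y. Zhao, Convergence of discrete approximation for differential linear stochastic complementarity systems, *Numer. Algorithms*, 87(2021), pp. 223–262.

[11] J.-S. Pang and D.E. Stewart, Differential variational inequalities, *Math. Program.*, 113(2008), pp. 345–424.

[12] R.T. Rockafellar and R.J-B Wets, Stochastic variational inequalities: single-stage to multistage, *Math. Program.*, 165(2017), pp. 331–360.

[13] A. Shapiro, D. Dentcheva and A. Ruszczyński, *Lectures on Stochastic Programming: Modeling and Theory*, SIAM, Philadelphia, 2009.

[14] A.-S. Sznitman, Topics in propagation of chaos, in *École d'Été de Probabilités de Saint-Flour XIX–1989*, Lecture Notes in Math. 1464, Springer, Berlin, 1991, pp. 165–251.
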